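\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\vev}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}

\title{Scale fluctuations in the Gaussian Sachdev-Ye-Kitaev model:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Jia and Verbaarschot that the leading
long-wavelength fluctuation of the Sachdev-Ye-Kitaev (SYK) spectrum is a random
rescaling with variance $\frac12\binom Nq^{-1}$. We assume Gaussian couplings,
even $N$, and even $q$ with $2\le q\le N-2$. The scale term is obtained exactly
at finite $N$. For linear statistics with a fixed $C^1$ test function of
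polynomially bounded derivative, all other fluctuations together have variance
$o\big(\binom Nq^{-1}\big)$, uniformly in $q$. The proof uses neither a sum over
diagrams nor an expansion to all orders. Symmetry and the Poincar\'e inequality
reduce the problem to a third derivative, and one application of H\"older's
inequality to a two-replica operator bounds that derivative for every
realization. The same operator gives the limit of double-trace diagrams with
many nested cross links, and shows that for fixed $q$ this limit sets in at
$(N/2q)\log N+O(N)$ links. For the number variance of a sharp interval we obtain
the scale term and a lower bound, but no matching upper bound.
\end{abstract}

\section{Introduction}

The level correlations of the Sachdev-Ye-Kitaev (SYK) model~\cite{SY,Kitaev}
agree numerically with random matrix theory at short distances and depart from
it at long distances~\cite{GV,Cotler}. The Hamiltonian has dimension $2^{N/2}$
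but contains only $B=\binom Nq$ couplings, so the width of its spectrum varies
noticeably between realizations. This effect is familiar from nuclear
physics~\cite{Flores}, and it was identified in the SYK model in~\cite{AB,GHST}.

Jia and Verbaarschot~\cite{JV} made a systematic study of these deviations.
Their paper has no numbered theorem. We take its main analytical result to be
that the leading fluctuation is a rescaling $x\to(1+\xi)x$ of all eigenvalues,
with $\vev{\xi^2}=1/2B$. For the normalized single-trace and double-trace
moments this means
\begin{equation}\label{main}
 \tilde M_{m,n}-\tilde M_m\tilde M_n\approx\frac{mn}{2B}\,\tilde M_m\tilde M_n ,
\end{equation}
where the right-hand side is exactly the sum of the Wick contractions with two
cross links between the traces. A companion result of~\cite{JV} is that a
contraction with many nested cross links tends to $2^{1-N}$ times a single-trace
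contraction. They estimate that $(N/2q)\log N$ links are needed, which is their
analytical evidence that few modes are nonuniversal.

In~\cite{JV} the size of the corrections to~\eqref{main} is studied through
numerics and low-order moments. Rigorous bounds come from two methods. The first
is the moment method. Feng, Tian and Wei~\cite{FTW} classify the coincidences
among the indices of the two traces and estimate each class. Their treatment
also covers odd $q$ and, for polynomials, non-Gaussian couplings. For Gaussian
couplings, Wick's theorem organizes the same calculation for moments with any
number of traces~\cite{PS,BBNR}. The second method is due to Kamijima, Nakajima,
Noda and Sasaya~\cite{KNNS}, and it is the closest to ours. They expand the
partition function in Hermite polynomials of the couplings and identify the
quadratic term by symmetry. They then bound the derivatives of every order,
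count the terms allowed by parity, and sum the series using Newton's identities
and Hoeffding's inequality. Their test function depends on $N$, and their
theorem is not contained in ours.

Both methods expand the remainder and estimate it term by term. The purpose of
this paper is to show that it need not be expanded at all. By the Poincar\'e
inequality it is controlled by the third derivatives with respect to the
couplings. If the squares of these derivatives are summed \emph{before} they are
estimated, the sum becomes a single trace, and H\"older's inequality removes the
Hamiltonian from it. What is left is one deterministic number, the same for all
test functions. The two equations~\eqref{chain} and~\eqref{key} thus replace the
classification of contractions in the first method and the all-order analysis in
the second. They apply directly to the spectral form factor at finite $N$, and
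no knowledge of the limiting spectral density is needed.

The separate ingredients are known. Our symmetry step is the argument
of~\cite[section~2]{KNNS}, applied to a general observable. Iterating the
Poincar\'e inequality is a standard device, see~\cite{HK,AW}. The two-replica
operator is the covariance operator used in~\cite{BC}, and its eigenvalues
appear in~\cite{AB,JV}. Its moments were interpreted as probabilities
in~\cite[appendix~F]{Cotler} and written with tensor squares in~\cite{FTW}. Our
contribution is the bound~\eqref{key} and the observation that it suffices.

The model and the two-replica operator are defined in section~\ref{sec:model}.
The main theorem is stated and proved in section~\ref{sec:scale}, and it is
applied to the number variance and the form factor in section~\ref{sec:obs}. The
companion result is derived in section~\ref{sec:links}. We discuss the scope of
the results in section~\ref{sec:concl}. Two elementary estimates are worked out
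in appendix~\ref{app}.

\section{The SYK model and its two-replica operator}\label{sec:model}

Throughout, $N$ and $q$ are even, $2\le q\le N-2$, and $B=\binom Nq$. On any
space, $\tr$ denotes the trace divided by the dimension. Let
$\gamma_1,\dots,\gamma_N$ be Hermitian matrices of size $2^{N/2}$ with
$\{\gamma_i,\gamma_j\}=2\delta_{ij}$. For a subset $\mu=\{i_1<\dots<i_m\}$ of
$\{1,\dots,N\}$, put $X_\mu=i^{m(m-1)/2}\gamma_{i_1}\cdots\gamma_{i_m}$. These
matrices are Hermitian and unitary, and they form an orthonormal basis,
$\tr X_\mu X_\nu=\delta_{\mu\nu}$. The product $X_\mu X_\nu$ is a phase times
$X_{\mu\triangle\nu}$, and
\begin{equation}\label{sign}
 X_\nu X_\mu X_\nu=(-1)^{|\mu\cap\nu|}X_\mu
 \qquad\text{if $|\mu|$ or $|\nu|$ is even.}
\end{equation}
The letters $a,b,c,d$ denote subsets with $q$ elements, and we write
$\Gamma_a=X_a$. In units where the many-body variance is one, the Hamiltonian is
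\begin{equation}
 H=\frac1{\sqrt B}\sum_a J_a\Gamma_a ,
\end{equation}
with independent standard Gaussian couplings $J_a$. We denote the ensemble
average by $\vev{\cdots}$, and set $\|F\|^2=\vev{|F|^2}$ and
$\partial_a=\partial/\partial J_a$. The moments are $\tilde M_m=\vev{\tr H^m}$
and $\tilde M_{m,n}=\vev{\tr H^m\tr H^n}$.

For a matrix $A$ let $\hat A=A\otimes\bar A$, which we identify with the map
$X\mapsto AXA^\dagger$. The hat preserves products, Hermiticity and unitarity,
and $\tr\hat A=|\tr A|^2$. We define
\begin{equation}
 W=\frac1B\sum_a\hat\Gamma_a ,\qquad \tau=\tr|W|^3 .
\end{equation}
The moments of $W$ are
\begin{equation}\label{pk}
 p_k:=\tr W^k=B^{-k}\sum_{a_1,\dots,a_k}|\tr\Gamma_{a_1}\cdots\Gamma_{a_k}|^2 .
\end{equation}
This is the probability that $k$ independent uniform $q$-sets cover every index
an even number of times. In particular, $p_1=0$ and $p_2=1/B$.

Four sets with this property lie in a common set of $2q$ indices. Hence, for
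$N\ge2q$,
\begin{equation}
 p_4\le\binom N{2q}\binom{2q}q^4B^{-4}\le\binom{2q}q^3B^{-2}\le 64^qB^{-2}.
\end{equation}
For $N<2q$ the last bound is trivial, because $B\le4^q$. To let $q$ grow freely
with $N$, we show in appendix~\ref{app:p4} that also $Bp_4\le9/\sqrt N$. The
Cauchy-Schwarz inequality gives $\tau\le\sqrt{p_2p_4}$, so that
\begin{equation}\label{tau}
 B\tau\le\min\big\{8^qB^{-1/2},\ 3N^{-1/4}\big\}.
\end{equation}

We will use two textbook inequalities.
\begin{itemize}
\item \emph{The Gaussian Poincar\'e inequality}~\cite[theorem~3.20]{BLM}. If
$F(J)$ is continuously differentiable, then
$\var F:=\|F-\vev F\|^2\le\sum_a\|\partial_aF\|^2$.
\item \emph{H\"older's inequality}~\cite[chapter~2]{Simon}. For square matrices
of the same size, $|\tr Y_1Y_2Y_3|\le\prod_{j=1}^3(\tr|Y_j|^3)^{1/3}$, where
$|Y|=(Y^\dagger Y)^{1/2}$.
\end{itemize}

\section{Scale fluctuations of the eigenvalues}\label{sec:scale}

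In this section we split off the scale fluctuation and bound what remains. The
scale variable is
\begin{equation}
 \xi=\frac12(\tr H^2-1)=\frac{|J|^2-B}{2B},\qquad
 \vev\xi=0,\qquad\vev{\xi^2}=\frac1{2B}.
\end{equation}
A \emph{spectral observable} $F$ is a measurable complex function of the
eigenvalues of $H$ with at most polynomial growth. The density of $sJ$ is
proportional to $s^{-B}e^{-|J|^2/2s^2}$. Therefore $\vev{F(sH)}$ is smooth in
$s>0$, and the mean response of $F$ to a rescaling is
\begin{equation}\label{dot}
 \dot F:=\frac d{ds}\vev{F(sH)}\Big|_{s=1}=\vev{F\,(|J|^2-B)}
 =\frac{\vev{F\xi}}{\vev{\xi^2}}.
\end{equation}
We define the remainder $R_F$, which is linear in $F$, by
\begin{equation}\label{split}
 F=\vev F+\dot F\,\xi+R_F .
\end{equation}

\begin{theorem}\label{thm:scale}
Let $N$ and $q$ be even with $2\le q\le N-2$, and let the couplings be Gaussian.
\begin{enumerate}[label=(\roman*)]
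\item Any two spectral observables satisfy
\begin{equation}\label{cov}
 \vev{F_1F_2^*}-\vev{F_1}\vev{F_2^*}
 =\frac{\dot F_1\dot F_2^*}{2B}+\vev{R_{F_1}R_{F_2}^*}.
\end{equation}
For $F_1=\tr H^m$ and $F_2=\tr H^n$, the first term on the right is
$mn\tilde M_m\tilde M_n/2B$, and it equals the sum of all Wick contractions with
exactly two cross links.
\item For $F=\tr e^{itH}$ with any real $t$, we have $\|R_F\|^2\le t^6\tau$,
where $\tau$ satisfies~\eqref{tau}.
\item Let $F=\tr f(H)$, where $f$ is a fixed $C^1$ function with polynomially
bounded derivative. Then $B\|R_F\|^2\to0$ as $N\to\infty$, uniformly in $q$. In
particular, for fixed $m$ and $n$, equation~\eqref{main} holds with an error
$o(1/B)$.
\end{enumerate}
\end{theorem}

\subsection{The scale term}\label{sec:sym}

By~\eqref{dot}, $R=R_F$ is orthogonal to $1$ and to $\xi$, which
gives~\eqref{cov}. Moreover, $R$ is itself a spectral observable, so it is
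unchanged when $H$ is conjugated by a unitary matrix. We use two kinds of
conjugation, both of which preserve the distribution of the couplings.

Conjugation by $\gamma_i$ reverses the sign of those $J_a$ with $i\in a$. Taking
$i\in a$ gives $\vev{RJ_a}=0$. Taking $i\in a\setminus b$ gives
$\vev{RJ_aJ_b}=0$ for $a\ne b$.

Conjugation by $(1+\gamma_i\gamma_j)/\sqrt2$ exchanges $\gamma_i$ and $\gamma_j$
up to a sign and fixes the other $\gamma$ matrices. Hence $\vev{RJ_a^2}$ does
not depend on $a$. It therefore equals its average over $a$, which is
$\vev{R(1+2\xi)}=0$.

Thus $R$ is orthogonal to all polynomials in $J$ of degree at most two. If $F$
is smooth with polynomially bounded derivatives, Gaussian integration by parts
turns this into
\begin{equation}\label{vanish}
 \vev R=\vev{\partial_aR}=\vev{\partial_a\partial_bR}=0 .
\end{equation}
In particular, $\vev{\partial_a\partial_bF}=\dot F\delta_{ab}/B$.

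For $F=\tr H^m$ we have $\dot F=m\tilde M_m$. A contraction with two cross links
is obtained by selecting an ordered pair of couplings in each trace, joining the
two pairs, and contracting all other couplings within their own trace. Each
contraction arises twice in this way, so their sum is
\begin{equation}
 \frac12\sum_{a,b}\vev{\partial_a\partial_bF_1}\vev{\partial_a\partial_bF_2}
 =\frac{\dot F_1\dot F_2}{2B}.
\end{equation}
This proves (i).

\subsection{The remainder}

Let $F=\tr e^{itH}$. By~\eqref{vanish} we can apply the Poincar\'e inequality
three times in succession. Since $F-R$ is quadratic in $J$, we find
\begin{equation}\label{chain}
 \|R\|^2\le\sum_a\|\partial_aR\|^2\le\sum_{a,b}\|\partial_a\partial_bR\|^2
 \le\sum_{a,b,c}\|\partial_a\partial_b\partial_cF\|^2 .
\end{equation}
We have $\partial_aF=itB^{-1/2}\tr\Gamma_ae^{itH}$. Differentiating twice more
with Duhamel's formula gives
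\begin{equation}\label{duhamel}
 \partial_a\partial_b\partial_cF=\frac{(it)^3}{B^{3/2}}\int d\nu(s)\,
 \frac12\big[\tr(\Gamma_aU_1\Gamma_bU_2\Gamma_cU_3)+(b\leftrightarrow c)\big].
\end{equation}
Here $U_j=e^{its_jH}$, and $\nu$ is the uniform probability measure on the
simplex $s_j\ge0$, $s_1+s_2+s_3=1$. Now $|\tr A|^2=\tr\hat A$ and H\"older's
inequality show that, for \emph{any} three unitary matrices,
\begin{equation}\label{key}
 \frac1{B^3}\sum_{a,b,c}\big|\tr(\Gamma_aU_1\Gamma_bU_2\Gamma_cU_3)\big|^2
 =\tr\big(W\hat U_1W\hat U_2W\hat U_3\big)\le\tr|W|^3=\tau .
\end{equation}
In the last step we used that $W\hat U_j$ has the same singular values as $W$.
The squared modulus of the average in~\eqref{duhamel} is at most the average of
the squared modulus. Hence
$\sum_{a,b,c}|\partial_a\partial_b\partial_cF|^2\le t^6\tau$ for every
realization, and~\eqref{chain} proves (ii).

\subsection{General test functions}

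Part (iii) follows by approximation. Write $R_f$ for the remainder of
$\tr f(H)$. If $g(x)=\int\tilde g(t)e^{itx}dt$ is smooth and compactly
supported, then (ii) and the triangle inequality give
\begin{equation}\label{smooth}
 \|R_g\|\le C_g\sqrt\tau,\qquad C_g=\int|t|^3|\tilde g(t)|\,dt<\infty .
\end{equation}
If $h$ is $C^1$ with polynomially bounded derivative, then~\eqref{cov}, the
Poincar\'e inequality and the orthonormality of the $\Gamma_a$ give
\begin{equation}\label{rough}
 B\|R_h\|^2\le B\var\tr h(H)\le\sum_a\|\tr\Gamma_ah'(H)\|^2
 \le\vev{\tr|h'(H)|^2}.
\end{equation}
Products of the $\Gamma_a$ have traces of modulus at most one, and mixed moments
of the $J_a$ are nonnegative. Therefore
$\tilde M_{2r}\le\vev{(B^{-1/2}\sum_aJ_a)^{2r}}=(2r-1)!!$ for all $N$ and $q$.

Fix an integer $r\ge1$ with $f'(x)=O(|x|^{r-1})$ at infinity, and let
$\varepsilon>0$. Cutting off $f$ smoothly on a large scale and then mollifying,
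we obtain a function $g$ as above with $|f'-g'|^2\le\varepsilon^2(1+x^{2r})$.
Equations~\eqref{smooth} and~\eqref{rough}, with $h=f-g$, give
\begin{equation}
 \sqrt B\,\|R_f\|\le C_g\sqrt{B\tau}+\varepsilon\sqrt{1+(2r-1)!!}\,.
\end{equation}
By~\eqref{tau} the first term tends to zero uniformly in $q$, and $\varepsilon$
is arbitrary. The statement about~\eqref{main} follows by applying the
Cauchy-Schwarz inequality to the last term of~\eqref{cov}. This completes the
proof of theorem~\ref{thm:scale}.\qed

\medskip
The numerical results of~\cite{JV} refer to one eigenspace of the chirality
matrix $\gamma_c=X_{\{1,\dots,N\}}$. For $q\ne N/2$ the theorem also holds on
such a block, with $4\tau$ in place of $\tau$. Indeed, $a\triangle b$ is then
never the full index set, so the $\Gamma_a$ remain orthonormal on the block. In
section~\ref{sec:sym} we conjugate by $\gamma_i\gamma_j$ instead of $\gamma_i$,
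with $j\notin a$ or $j\notin a\triangle b$, respectively. All conjugations then
preserve the block. Finally, in~\eqref{key} the operator $W$ is restricted to an
invariant subspace of one quarter of the dimension.

\section{Number variance and spectral form factor}\label{sec:obs}

We now evaluate the scale term for the two observables studied in~\cite{JV}. Let
$\mathcal N(x)$ be the mean number of eigenvalues not exceeding $x$. For $sH$
this number is $\mathcal N(x/s)$, which we have seen to be smooth in $s$. Hence
the mean level density $\bar\rho=\mathcal N'$ exists for $x\ne0$. Let $F$ be the
number of levels in an interval $[x_1,x_2]$ with nonzero end points, and let
$\bar n=\vev F$. Then~\eqref{cov} gives the number variance
\begin{equation}\label{nv}
 \Sigma^2=\frac1{2B}\big[x_2\bar\rho(x_2)-x_1\bar\rho(x_1)\big]^2+\|R_F\|^2 .
\end{equation}
The first term is the exact contribution of the scale fluctuations, and it is a
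lower bound for $\Sigma^2$ at every $N$. If the variation of $\bar\rho$ over the
interval is neglected, as in~\cite{JV}, it becomes their expression
$\bar n^2/2B$.

For the connected spectral form factor without unfolding,
$K_c(t)=\var\tr e^{itH}$, we obtain bounds on both sides. With
$z(t)=\vev{\tr e^{itH}}$ we have $\dot F=tz'(t)$, so that
\begin{equation}\label{sff}
 0\le K_c(t)-\frac{t^2|z'(t)|^2}{2B}\le t^6\tau\le\frac{8^qt^6}{B^{3/2}} .
\end{equation}
This holds for all real $t$, although the upper bound is informative only at
short times.

\section{Double-trace moments with many cross links}\label{sec:links}

In this section we obtain the companion result of~\cite{JV} from the high powers
of $W$. The argument rests on the same eigenvalues as theirs, but it does not
need the factorization rule for intersection graphs.

By~\eqref{sign}, all $\hat\Gamma_a$ are diagonal in the basis $X_\mu$, with
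entries $(-1)^{|a\cap\mu|}$. Hence $WX_\mu=T_{|\mu|}X_\mu$, where
\begin{equation}
 T_m=\frac1B\sum_j(-1)^j\binom mj\binom{N-m}{q-j},\qquad T_{N-m}=T_m,\qquad
 T_0=1 .
\end{equation}
If $0<|\mu|<N$, choose $i\in\mu$, $j\notin\mu$, and a set $a$ that contains $i$
but not $j$. Replacing $i$ by $j$ in $a$ reverses the sign $(-1)^{|a\cap\mu|}$.
Therefore $|T_m|<1$ for $0<m<N$, and
\begin{equation}
 \delta_k:=\frac12\sum_{m=1}^{N-1}\binom Nm|T_m|^k
\end{equation}
decreases to zero as $k\to\infty$.

A chord diagram $G$ is a pairing of $m+n$ points on a line, of which the first
$m$ belong to the first trace. A \emph{cross link} is a chord that joins the two
traces. We call it \emph{nested} if it intersects no other chord. Label the
chords by independent uniform $q$-sets, and denote the average over the labels
by $\E$. Let $A_1$ and $A_2$ be the ordered products of the $\Gamma_a$ in the
two traces, and put
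\begin{equation}
 t_G=\E[\tr A_1\tr A_2],\qquad s_G=\E[\tr A_1A_2].
\end{equation}
By Wick's theorem, $\tilde M_{m,n}=\sum_Gt_G$. The value $t_G^+$ for one
chirality block is defined by inserting $1+\gamma_c$ in both traces.

\begin{theorem}\label{thm:links}
Let $N$ and $q$ be even with $2\le q\le N-2$.
\begin{enumerate}[label=(\roman*)]
\item If $G$ has $k$ cross links, then $|t_G|\le p_k\le2^{1-N}(1+\delta_k)$. If
$G$ consists only of $k$ nested cross links, then
$t_G=p_k=2^{-N}\sum_m\binom NmT_m^k$.
\item If $G$ has $k$ nested cross links and arbitrary other chords, then
\begin{equation}
 |2^{N-1}t_G-s_G|\le\delta_k,\qquad|2^{N-2}t_G^+-s_G|\le\delta_k ,
\end{equation}
and $s_G$ is unchanged when the nested links are deleted.
\item Let $q$ be fixed, and let $N\to\infty$ with
$2qk/N-\log N\to u\in\mathbb R$. Then $\delta_k\to\exp(e^{-u})-1$. For the
diagram that consists only of $k$ nested cross links,
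$2^{N-1}t_G\to\exp(e^{-u})$ and $2^{N-2}t_G^+\to\cosh(e^{-u})$.
\end{enumerate}
\end{theorem}

\subsection{The limit of many nested links}

Every chord contributes two equal factors to $A_1A_2$. By~\eqref{sign}, $A_1A_2$
is therefore the scalar $\epsilon=\prod(-1)^{|a\cap b|}$, where the product runs
over the pairs of intersecting chords. Thus $s_G=\E\epsilon$ does not involve
the nested links, and $A_2=\epsilon A_1^\dagger$. The $\hat\Gamma_a$ commute and
square to one, so
\begin{equation}\label{glue}
 \tr A_1\tr A_2=\epsilon\tr\hat A_1,\qquad
 \hat A_1=\prod_{\text{cross links }a}\hat\Gamma_a .
\end{equation}
Since $\tr\hat A_1\ge0$, we find $|t_G|\le\E\tr\hat A_1=\tr W^k$ for a diagram
with $k$ cross links. If no chords intersect, then $\epsilon=1$ and
$t_G=\tr W^k$. This proves (i).

The sign $\epsilon$ does not depend on the labels of the nested links, so the
average over each of these labels gives a factor $W$. Let $V$ be the product of
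the $\hat\Gamma_a$ over the other cross links. Then
\begin{equation}
 t_G=\E[\epsilon\tr W^kV]=2^{-N}\sum_\mu T_{|\mu|}^k\,\E[\epsilon V_{\mu\mu}].
\end{equation}
Here $V_{\mu\mu}=\pm1$, and $V_{\mu\mu}=1$ for $|\mu|=0$ and $|\mu|=N$. These
two terms give $2^{1-N}s_G$, and the others sum to at most $2^{1-N}\delta_k$ in
modulus.

For $t_G^+$, note that at most one of $\tr A_1$ and $\tr\gamma_cA_1$ is nonzero.
Hence $\tr\hat A_1$ in~\eqref{glue} is replaced by
$\tr[(1+\hat\gamma_c)\hat A_1]$. This doubles the terms with even $|\mu|$ and
removes the others, which proves (ii).

As a by-product we get an explicit error in~\eqref{main}, along the lines of the
moment method~\cite{FTW,PS,BBNR}. We have $p_1=0$, and $p_k\le\tau$ for $k\ge3$.
Combining part (i) of both theorems, we find for even $m+n$ that
\begin{equation}
 \Big|\tilde M_{m,n}-\Big(1+\frac{mn}{2B}\Big)\tilde M_m\tilde M_n\Big|
 \le(m+n-1)!!\,\tau .
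\end{equation}

\subsection{The number of links needed}

Part (iii) is the usual cutoff calculation for a random walk on the hypercube,
see~\cite{DGM} and, for steps of $q$ coordinates,~\cite{Calkin,Nestoridi}. In
appendix~\ref{app:T} we show that
\begin{equation}\label{Tm}
 \big|T_m-(1-2m/N)^q\big|\le2q^2m/N^2 .
\end{equation}
For $m\le N/2$ we have $e^{-2qm/N}\ge e^{-q}$, and therefore
\begin{equation}
 |T_m|\le e^{-2qm/N}\Big(1+\frac{2q^2e^qm}{N^2}\Big)
 \le\exp\Big[-\frac{2qm}N\Big(1-\frac{qe^q}N\Big)\Big].
\end{equation}
Since $\binom Nm\le N^m/m!$, it follows that
$\binom Nm|T_m|^k\le e^{m(1-u)}/m!$ for all $m\le N/2$ once $N$ is large. For
fixed $m$, equation~\eqref{Tm} gives $T_m=1-2qm/N+O(N^{-2})$, so that
$\binom NmT_m^k\to e^{-mu}/m!$. We fold the sums using $T_{N-m}=T_m$ and apply
dominated convergence. The sums over $m\ge1$, over $m\ge0$ and over even $m\ge0$
give the three limits in (iii).\qed

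\medskip
The estimate $\binom N2T_2^k$ used in~\cite{JV} corresponds to $e^{-2u}/2$,
which is the first term of $\cosh(e^{-u})-1$.

\section{Discussion and conclusions}\label{sec:concl}

Why is the leading fluctuation a rescaling? The symmetry of the ensemble leaves
$\xi$ as the only fluctuation of degree at most two in the couplings, and its
variance is $\frac12\tr W^2$. For smooth linear statistics, everything else is
controlled by $\tr|W|^3$, which is of smaller order. At the other extreme, high
powers of $W$ project onto the span of the identity and the chirality matrix,
and this produces the factor $2^{1-N}$.

Two numerical findings of~\cite{JV} are proved neither there nor here. The first
is that the scale term dominates the number variance of a long sharp interval.
This needs an upper bound on the last term of~\eqref{nv}, and
theorem~\ref{thm:scale}(iii) does not apply to indicator functions. The second
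is that random matrix statistics remain after the lowest modes have been
subtracted. Our arguments hold equally for the integrable case $q=2$, so they
cannot establish this. We have also not addressed the $\sigma$-model loop
expansion of~\cite{JV}, on which neither theorem depends.

\appendix

\section{Two combinatorial estimates}\label{app}

\subsection{A bound on $p_4$ for all $q$}\label{app:p4}

We show that $Bp_4\le9/\sqrt N$. This is needed only when $q$ grows with $N$. A
bound of this order is contained in~\cite[lemma~4]{FTW}. We start from the same
sum and also use the hypergeometric variance, but we treat all $q$ at once.

For independent uniform sets $a,b,c,d$, the number $p_4$ is the probability that
$a\triangle b=c\triangle d$. The variable $j=|a\setminus b|$ has the
hypergeometric distribution $h_j=\binom qj\binom{N-q}j/B$, with mean
$\lambda=q(N-q)/N\le N/4$ and variance $\lambda^2/(N-1)$. Given $j$, the set
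$a\triangle b$ is uniform among the sets of size $2j$. Hence
\begin{equation}
 Bp_4=\sum_{j=0}^{\min(q,N-q)}h_jg_j,\qquad
 g_j=\binom qj\binom{N-q}j\Big/\binom N{2j}\le1 .
\end{equation}
By Chebyshev's inequality, the terms with $|j-\lambda|\ge\lambda/2$ contribute
at most $4/(N-1)$.

Put $L=N/2$. The remaining terms have $\lambda/2<j<3L/4$. We use
$q(N-q)=(4\lambda/N)L^2$ and $(q-i)(N-q-i)\le(L-i)^2$ for $1\le i<j$. Together
with $4^r/(2\sqrt r)\le\binom{2r}r\le4^r/\sqrt{2r}$ for $r\ge1$, this gives
\begin{equation}
 g_j\le\frac{4\lambda}N\frac{\binom Lj^2}{\binom{2L}{2j}}
 =\frac{4\lambda}N\frac{\binom{2j}j\binom{2L-2j}{L-j}}{\binom{2L}L}
 \le\frac{4\lambda}N\sqrt{\frac L{j(L-j)}}
 \le\frac{4\sqrt{8\lambda}}N\le\frac{4\sqrt2}{\sqrt N}.
\end{equation}
Since $N\ge4$, we have $4/(N-1)\le3/\sqrt N$, and the bound follows.

\subsection{The eigenvalues $T_m$}\label{app:T}

To prove~\eqref{Tm}, fix $\mu$ with $|\mu|=m$, and draw indices $i_1,\dots,i_q$
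independently and uniformly. The sign $(-1)^{\#\{s:\,i_s\in\mu\}}$ has mean
$(1-2m/N)^q$. Put $j_s=i_s$ unless $i_s\in\{j_1,\dots,j_{s-1}\}$, in which case
we redraw $j_s$ uniformly from the unused indices. Then $\{j_1,\dots,j_q\}$ is a
uniform $q$-set, and the corresponding sign has mean $T_m$.

A redraw at step $s$ has probability $(s-1)/N$. Given that it occurs, each of
$i_s$ and $j_s$ is uniform by permutation symmetry, so the probability that at
least one of them lies in $\mu$ is at most $2m/N$. The two signs agree unless
this happens at some redraw. They thus differ with probability at most
$q^2m/N^2$, and their means differ by at most twice this amount.

\end{document}
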